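\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{A vector minmax theorem for countable state controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A countable state Markov chain is to be controlled against an adversary so that a vector of average costs converges almost surely to a convex set. For near-monotone costs and a chain with an accessible state, we prove that this can be done exactly when it can be done for every half-space containing the set. No recurrence, Lyapunov or moment hypothesis is needed. Without an accessible state a logarithmic moment suffices, and no weaker moment does. We also find the sharp uniform stability condition for the same conclusion.
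\end{abstract}

\noindent \textbf{Key words:} controlled Markov chains, Blackwell approachability, countable state space, near-monotone costs, strong law of large numbers

\section{Introduction}

A controller who must keep several long run averages within prescribed limits, whatever an adversary does, faces a game with vector payoffs. Blackwell~\cite{blackwell} showed that in a repeated matrix game this problem reduces to scalar ones: the average can be driven to a closed convex set if and only if it can be driven to every half-space containing that set. We call this the \emph{half-space principle}. Shimkin and Shwartz~\cite{shimkin} carried it over to controlled Markov chains by treating excursions from a fixed state as the stages of a repeated game. Their argument is not tied to finite chains, but it rests on uniform moment bounds for the excursions. Mannor and Shimkin~\cite{mannor} treated games in which one of the two players can force a return to a fixed state. For later work on finite state spaces see \cite{milman, chatterjee, kalathil, flesch}.

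Kamal~\cite{kamal} gave a scheme for finite ergodic chains which holds each strategy for a time proportional to the time already elapsed. He proposed extending the theory to countable chains under one of the two hypotheses customary in average cost control~\cite{borkar}: uniform stability, or near-monotonicity of the costs. The second is the natural one for queues, where a bad strategy may make the chain transient but is then expensive. For a single cost and an expected value criterion, countable state games with unbounded costs were studied by Sennott~\cite{sennott}. Almost sure convergence raises a further difficulty. The adversary may be able to produce rare excursions whose size is tuned to the current time, and bounds on expected costs do not exclude these.

We answer both of Kamal's questions. The main result is that for near-monotone costs the half-space principle holds as soon as some state is accessible under all stationary strategies, in particular for all irreducible chains. Nothing is assumed about return times. The theorem covers games in which every successful strategy has infinite expected cost against some adversary. Without an accessible state, the principle holds if travel between states has a finite \emph{logarithmic} moment, and it fails under every weaker concave moment. Without near-monotonicity, it holds if the return times have a common summable tail bound, and it fails for every non-summable bound, even when the return times are uniformly integrable. We also show that for queueing-type models the approachable sets are described exactly by Shapley inequalities.

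The proof turns the qualitative hypothesis into a quantitative one. If a half-space can be approached almost surely, then the failure probabilities of certain games of length about $2^j$ must be summable in $j$. This is a counterpart for games of Prokhorov's dyadic criterion for the strong law~\cite{prokhorov}. Kamal's proportional holding times then become essential. For a given accuracy they call for only boundedly many such games at each scale, so summability survives the passage to several objectives.

Section~\ref{basic} gives the model and the assumptions. Section~\ref{test} develops the series test, and Section~\ref{asc} derives from it the main result, Theorem~\ref{main}. Section~\ref{stationary} treats criteria based on stationary strategies. Section~\ref{examples} contains the counterexamples, and Section~\ref{conclusion} lists what remains open.

\section{Basic setup}
\label{basic}

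\emph{The model.}\ \ The state space $S$ is countable. At time $n$, in state $\theta_n$, the player and the adversary simultaneously choose actions $u_n$ and $a_n$ from finite sets, which may depend on the state. The next state has law $p(\cdot|\theta_n,u_n,a_n)$. Strategies $\sigma$ of the player and $\tau$ of the adversary assign a mixed action to each history of states and actions. A strategy is stationary if it uses only the current state. The cost $c(s,u,a)\in\RR^d$ is bounded below in each coordinate, and after a translation we take it to be nonnegative. It need not be bounded above. Put
\[
Y_n=\sum_{t<n}c(\theta_t,u_t,a_t),\qquad x_n=Y_n/n,\qquad M_n=n+\|Y_n\|_1 .
\]
We call $M_n$ the \emph{load}, and set $M_\infty=\infty$. The player \emph{forces} an event if he has a strategy under which it has probability one against every $\tau$.

\emph{The target.}\ \ Let $K\subset\RR^d$ be nonempty, compact and convex, and let $D=K-\RR^d_+$. When $K$ is a point, $D$ prescribes an upper bound for each cost. An arbitrary compact convex target $K_0$ for a bounded reward $r$ is also covered: take $c=(r,-r)$ and $K=\{(y,-y):y\in K_0\}$.

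Let $\Delta$ be the unit simplex of $\RR^d$, and $\Delta_+$ the set of its points with all coordinates positive. Define
\[
R=\max_{y\in K}\|y\|_2,\qquad h(\lambda)=\max_{y\in K}\lambda\cdot y,\qquad H_\lambda=\{x:\lambda\cdot x\le h(\lambda)\}.
\]
Distances are taken in the supremum norm unless stated otherwise. Thus
\[
\dist(x,H_\lambda)=(\lambda\cdot x-h(\lambda))^+,\qquad \dist(x,D)=\max_{\lambda\in\Delta}\dist(x,H_\lambda).
\]

\emph{Main goal.}\ \ A set $E$ is \emph{approachable} from $s$ if, starting at $s$, the player can force $\dist(x_n,E)\to0$. It is \emph{uniformly approachable} from $s$ if he has a strategy with
\[
\lim_{N\to\infty}\sup_\tau\PP_s\Big[\sup_{n\ge N}\dist(x_n,E)>\eps\Big]=0\quad\text{for all }\eps>0 .
\]
We want to deduce the second property for $D$ from the first for the half-spaces $H_\lambda$, $\lambda\in\Delta_+$.

\emph{Assumptions.}\ \ The costs are \emph{near-monotone} if for each $\lambda\in\Delta_+$ there are a nonempty finite set $F_\lambda$ and a number $\alpha_\lambda>0$ with
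\begin{equation}\label{nm}
\lambda\cdot c(s,u,a)\ge h(\lambda)+\alpha_\lambda\quad\text{for all }s\notin F_\lambda\text{ and all }u,a .
\end{equation}
This holds for every target if $\min_{u,a}\|c(s,u,a)\|_1\to\infty$ as $s$ leaves finite sets, as happens when the costs include all the queue lengths of a network.

For a distinguished state $o$, let $\zeta=\min\{n\ge1:\theta_n=o\}$. A \emph{cycle} runs from one visit to $o$ to the next. We consider three alternative assumptions.

\begin{itemize}
\item[(A1)] The costs are near-monotone. There is a state $o$ which is reached with positive probability from every state, under every pair of stationary strategies.
\item[(A2)] The costs are near-monotone. For all $s,s'\in S$ the player has a strategy for which the hitting time $T$ of $s'$ satisfies
\[
\sum_j\sup_\tau\PP_s[M_T>2^j]<\infty .
\]
\item[(A3)] There is a state $o$ which is reached almost surely from every state under all strategies, and $\sum_n\sup_{\sigma,\tau}\PP_o[\zeta>n]<\infty$.
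\end{itemize}

Without an adversary, the sum in (A2) is finite exactly when $\EE\log(1+M_T)<\infty$. In general it is finite if $\sup_\tau\EE[\log^{1+\delta}(1+M_T)]<\infty$ for some $\delta>0$. The condition in (A3) is the Choquet integrability that appears in the strong law for sublinear expectations~\cite{zhang}. We put
\[
G=\{o\}\ \text{ under (A1) or (A3)},\qquad G=S\ \text{ under (A2)}.
\]

The next two lemmas are standard.

\begin{lemma}\label{slln}
Let $(Z_k)$ be adapted to $(\mathcal F_k)$, with $\PP[|Z_k|>t\,|\,\mathcal F_{k-1}]\le\psi(t)$ for a nonincreasing integrable function $\psi$ on $[0,\infty)$. Then almost surely $Z_k/k\to0$ and $k^{-1}\sum_{i\le k}(Z_i-\EE[Z_i|\mathcal F_{i-1}])\to0$.
\end{lemma}

\begin{proof}
The first claim follows from the Borel--Cantelli lemma. Hence $Z_k$ eventually equals $Z_k'=Z_k1_{\{|Z_k|\le k\}}$. Their conditional means differ by at most $k\psi(k)+\int_k^\infty\psi$, which tends to zero. Finally,
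\[
\sum_k k^{-2}\EE[(Z_k')^2]\le\sum_k k^{-2}\int_0^k2t\psi(t)\,dt<\infty ,
\]
so the strong law for martingales applies to $(Z'_k)$.
\end{proof}

\begin{lemma}\label{visits}
Assume (A1) and let $F$ be finite. The number of visits to $F$ before time $\zeta$ has a geometric tail bound, uniform over initial states and strategies.
\end{lemma}

\begin{proof}
Let $S_0=\{o\}$ and $S_{n+1}=S_n\cup\{s:p(S_n|s,u,a)>0\text{ for all }u,a\}$. Since the action sets are finite, every $s\notin\bigcup S_n$ has a pair of actions that gives probability zero to $\bigcup S_n$. These pairs define stationary strategies under which $o$ cannot be reached from such an $s$. Thus $\bigcup S_n=S$.

By induction on $n$, for each $s\in S_n$ the probability of reaching $o$ within $n$ steps has a positive lower bound valid for all strategies. So there are $\ell$ and $\delta>0$ such that each visit to $F\setminus\{o\}$ is followed by a visit to $o$ within $\ell$ steps with conditional probability at least $\delta$. More than $1+k\ell$ visits before $\zeta$ then have probability at most $(1-\delta)^k$.
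\end{proof}

Call a set $F$ \emph{frequent} along a path if $\liminf_n n^{-1}\#\{t<n:\theta_t\in F\}>0$.

\begin{lemma}\label{escape}
Assume (A1), (A2) or (A3), and let $\lambda\in\Delta_+$. There are a nonempty finite $F\subset G$ and $\alpha>0$ such that, for all initial states and strategies, $F$ is almost surely frequent on the event $\{\limsup\lambda\cdot x_n<h(\lambda)+\alpha\}$.
\end{lemma}

\begin{proof}
If $F_\lambda$ is not frequent, then (\ref{nm}) and $c\ge0$ give $\limsup\lambda\cdot x_n\ge h(\lambda)+\alpha_\lambda$. This settles (A2).

Under (A1), Lemma~\ref{visits} shows that $F_\lambda$ is visited finitely often before the first visit to $o$. Let $Z_k$ count the visits to $F_\lambda$ in the $k$th cycle, complete or not, with $Z_k=0$ if that cycle never starts. Lemmas~\ref{slln} and~\ref{visits} give $Z_1+\dots+Z_k=O(k)$ almost surely. Hence $\{o\}$ is frequent whenever $F_\lambda$ is.

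Under (A3), Lemma~\ref{slln} shows that the first $k$ cycles have total length $O(k)$, so $\{o\}$ is almost surely frequent.
\end{proof}

\section{A series test}
\label{test}

\emph{Rounds.}\ \ Let $E$ be $D$ or one of the $H_\lambda$. Let $F\subset S$ be finite, $\eps>0$ and $C,j\in\mathbb N$. In a \emph{round} of scale $j$, time and costs are counted from the start of the round. The round \emph{succeeds} at the first time $T$ such that
\[
2^j\le T\le C2^j,\qquad \theta_T\in F,\qquad \dist(x_T,E)\le\eps .
\]
If there is no such $T$, it \emph{fails} at time $C2^j$. With the probability of failure as payoff, this is a zero sum game with finite horizon and finite action sets. By backward induction it has a value, and both sides have optimal strategies. Denote the value from the initial state $s$ by $p_j(s;E,F,\eps,C)$. It is nonincreasing in $F$, $\eps$ and $C$.

\emph{The test.}\ \ We say that $E$ \emph{passes the test on $G$} if for every $\eps>0$ there is a finite $F\subset G$ such that, for every $s\in G$,
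\[
\sum_j p_j(s;E,F,\eps,C)<\infty\quad\text{for some }C .
\]

We first show that the adversary can exploit a divergent series. He attacks only at widely separated scales, so that whatever he loses in one attack is negligible by the time of the next.

\begin{lemma}\label{sparse}
Let $q_j(C)\in[0,1]$ satisfy $\sum_jq_j(C)=\infty$ for every $C\in\mathbb N$. There are integers $j_1<j_2<\cdots$ and $C_k\to\infty$ such that
\[
\sum_kq_{j_k}(C_k)=\infty,\qquad C_k2^{j_k}/2^{j_{k+1}}\to0 .
\]
\end{lemma}

\begin{proof}
Treat $C=1,2,\dots$ in turn. The sum of $q_j(C)$ diverges on some residue class modulo $C$. From this class choose finitely many indices, exceeding all earlier choices by at least $C$, on which the sum is at least one. Attach the constant $C$ to each of them. Listing all the chosen indices in order gives $j_{k+1}-j_k\ge C_k$, and the claims follow.
\end{proof}

\begin{proposition}\label{converse}
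Assume (A1), (A2) or (A3), and let $\lambda\in\Delta_+$. If $H_\lambda$ does not pass the test on $G$, then there are $\eps>0$ and an adversary strategy under which
\begin{equation}\label{lose}
\limsup_n\lambda\cdot x_n\ge h(\lambda)+\eps\quad\text{a.s.}
\end{equation}
for every initial state and every strategy of the player.
\end{proposition}

\begin{proof}
Write $h=h(\lambda)$. Take $F$ and $\alpha$ from Lemma~\ref{escape}, and put
\[
q_j(\eps,C)=\min_{s\in F}p_j(s;H_\lambda,F,\eps,C).
\]
We claim that for some $\eps>0$,
\begin{equation}\label{diverge}
\sum_jq_j(\eps,C)=\infty\quad\text{for every }C .
\end{equation}
If $G=\{o\}$, this is just the failure of the test. Under (A2), suppose that for each $\eps\in(0,1]$ the series converges for some $C$. From a given $s$, let the player travel to a state of $F$ attaining the minimum $q_j(\eps,C)$, and play an optimal round from there. The worst case probability that the journey has load above $\eps2^j$ is summable in $j$, since $F$ is finite. Suppose that the load is at most $\eps 2^j$ and that the round succeeds after $T$ steps. The total duration lies in $[2^j,(C+1)2^j]$ and is at least $T$, and the total weighted cost lies in $[0,(h+2\eps)T]$. Hence $p_j(s;H_\lambda,F,2\eps,C+1)$ is summable, and $H_\lambda$ passes the test. This contradiction proves (\ref{diverge}).

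We may take $\eps\le\alpha$. Choose $j_k$ and $C_k$ by Lemma~\ref{sparse}, and write $L_k=2^{j_k}$. Let $t_1$ be the time of the first visit to $F$, and $t_{k+1}$ that of the first visit to $F$ at or after $t_k+C_kL_k$. From time $t_k$ the adversary plays optimally in the round of scale $j_k$ with parameters $F,\eps,C_k$. At other times he plays arbitrarily. Given the past, round $k$, if it starts, fails with probability at least $q_{j_k}(\eps,C_k)$. These numbers have infinite sum. So the event
\[
N=\{\text{all rounds start, and all but finitely many succeed}\}
\]
is null.

Consider a path on which $F$ is frequent and $\limsup\lambda\cdot x_n<h+\eps$. There is a number $\Gamma$, depending on the path, such that $F$ is visited in $[n,\Gamma n]$ for every $n\ge1$. Thus all rounds start, and
\[
\frac{t_{k+1}}{L_{k+1}}\le\Gamma\,\frac{C_kL_k}{L_{k+1}}\Big(\frac{t_k}{L_k}+1\Big).
\]
It follows that $t_k/L_k\to0$. There is a visit to $F$ at a time $t_k+T$ with $L_k\le T\le\Gamma(t_k+L_k)$. For large $k$ we have $T\le C_kL_k$ and
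\[
\frac{\lambda\cdot(Y_{t_k+T}-Y_{t_k})}{T}\le\Big(1+\frac{t_k}{L_k}\Big)\lambda\cdot x_{t_k+T}\le h+\eps .
\]
So the path lies in $N$. Lemma~\ref{escape} now gives (\ref{lose}).
\end{proof}

Lemma~\ref{escape} and Proposition~\ref{converse} use (\ref{nm}) only for the given $\lambda$. The next result uses none of the assumptions. Its geometric step is Blackwell's.

\begin{proposition}\label{combine}
Let $G\subset S$ be arbitrary. If every $H_\lambda$, $\lambda\in\Delta_+$, passes the test on $G$, then so does $D$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1/2]$. By compactness there is a finite $\Lambda\subset\Delta_+$ such that each $\lambda\in\Delta$ satisfies $(1-\eps)\lambda\le\mu$ coordinatewise for some $\mu\in\Lambda$. Let $F$ be the union of the finite sets given by the test for the $H_\mu$, $\mu\in\Lambda$. Fix $s\in G$, and choose $C$ so that
\[
q_j=\max\{p_j(s';H_\mu,F,\eps,C):\mu\in\Lambda,\ s'\in F\cup\{s\}\}
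\]
is summable.

The player plays successive rounds of scale $j$. Suppose the first $i$ have succeeded, with total duration $t_i$ and total cost $Y$. Let $P$ be the Euclidean projection of $Y$ on $t_iK-\RR^d_+$, and let $\rho_i=\|Y-P\|_2$. Then $\rho_0=0$ and $Y-P\ge0$. Choose $\lambda\in\Delta$ with $Y-P=\|Y-P\|_1\lambda$, then $y\in K$ with $\lambda\cdot y=h(\lambda)$, and $\mu\in\Lambda$ with $\mu\ge(1-\eps)\lambda$. The next round is played optimally for $H_\mu$.

Suppose it succeeds, with duration $T$ and cost $Z$. Since $\mu=(1-\eps)\lambda+\eps\nu$ for some $\nu\in\Delta$, and $Z\ge0$,
\[
(1-\eps)\lambda\cdot Z\le\mu\cdot Z\le(h(\mu)+\eps)T\le\big((1-\eps)h(\lambda)+\eps(R+1)\big)T .
\]
Therefore $\lambda\cdot(Z-Ty)\le2\eps(R+1)T$. As $\mu$ has positive coordinates, we also have $\|Z-Ty\|_2\le BT$, where $B$ depends only on $\Lambda$ and $R$. The point $P+Ty$ lies in $(t_i+T)K-\RR_+^d$. With $\eta=2\sqrt d\,(R+1)\eps$ we obtain
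\[
\rho_{i+1}^2\le\|Y-P+Z-Ty\|_2^2\le\rho_i^2+2\eta T\rho_i+(BC2^j)^2 .
\]
By induction, $\rho_i\le\eta t_i+BC2^j\sqrt i$.

Let $k=\lceil(BC/\eps)^2\rceil$, which does not depend on $j$. If $k$ rounds succeed, then $k2^j\le t_k\le kC2^j$, the state is in $F$, and $\rho_k\le(\eta+\eps)t_k$. Hence
\[
p_j(s;D,F,\eta+\eps,kC)\le kq_j .
\]
Since $\eta+\eps$ can be made arbitrarily small, $D$ passes the test.
\end{proof}

\section{Almost sure convergence}
\label{asc}

It remains to join rounds of increasing scale and slowly increasing accuracy.

\begin{lemma}\label{join}
Let $G\subset S$ be arbitrary. Suppose that $D$ passes the test on $G$, and that from every state the player can force a visit to a fixed finite set $F_0\subset G$. Then $D$ is uniformly approachable from every state.
\end{lemma}

\begin{proof}
Choose finite sets $F_0\subset F_1\subset\cdots\subset G$ and integers $C_1\le C_2\le\cdots$ so that, for each $r\ge 1$,
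\[
q^r_j=\max_{s\in F_r}p_j(s;D,F_r,1/r,C_r)
\]
is summable in $j$. Put $n_r=rC_{r+1}$, and choose $j_1<j_2<\cdots$ with
\[
n_r\sum_{j\ge j_r}q^r_j\le2^{-r}.
\]
The player first forces a visit to $F_0$. He then takes the scales $j\ge j_1$ in order. When $j_r\le j<j_{r+1}$, he plays $n_r$ optimal rounds of scale $j$ for $D$, with parameters $F_r,1/r,C_r$. After a failed round he forces a visit to $F_0$ before continuing. The failure probabilities have sum at most one, so almost surely only finitely many rounds fail.

For $r\ge2$, a round with $j_r\le j<j_{r+1}$ lasts at most $C_r2^j$ steps. The rounds of scale $j-1$ have already taken at least $(r-1)C_r2^{j-1}$ steps. So if the round runs from time $t$ to time $t'$, then
\begin{equation}\label{short}
t'-t\le2t/(r-1).
\end{equation}
The function $g(Y,t)=\max_{\lambda\in\Delta}(\lambda\cdot Y-th(\lambda))^+$ is subadditive, and $g(Y_n,n)=n\dist(x_n,D)$. A successful round of duration $T$ increases it by at most $T/r$. Hence $g(Y_{t'},t')=o(t')$ along the ends of rounds. For $t\le n\le t'$, nonnegativity of the costs gives
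\[
g(Y_n,n)\le g(Y_{t'},t')+R(t'-t).
\]
With (\ref{short}), this proves that $\dist(x_n,D)\to0$ almost surely.

For uniformity, fix $\delta>0$. Choose $k$ so that, against every $\tau$, all rounds after the $k$th succeed with probability at least $1-\delta$. Let $\Omega_N$ be the event that round $k+1$ starts at a time $n$ with $M_n\le N$. It depends only on the first $N$ steps. The adversary's strategies form a compact metrizable product of simplices, and $\PP[\Omega_N]$ is continuous on it by Scheff\'e's lemma. For each $\tau$ this probability increases to one. By Dini's theorem, one $N$ gives $\PP[\Omega_N]\ge1-\delta$ for all $\tau$. If $\Omega_N$ occurs and no later round fails, the estimates above bound $\dist(x_n,D)$, for large $n$, by a deterministic sequence tending to zero.
\end{proof}

\begin{theorem}\label{dichotomy}
Assume (A1), (A2) or (A3). Under (A1), assume also that the player can force a visit to $o$ from every state. Then exactly one of the following holds.
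\begin{itemize}
\item[(i)] Every $H_\lambda$, $\lambda\in\Delta_+$, passes the test on $G$, and $D$ is uniformly approachable from every state.
\item[(ii)] For some $\lambda\in\Delta_+$ and $\eps>0$, one adversary strategy ensures (\ref{lose}) from every state against every strategy of the player.
\end{itemize}
\end{theorem}

\begin{proof}
If some $H_\lambda$ fails the test, Proposition~\ref{converse} gives (ii). Otherwise Proposition~\ref{combine} and Lemma~\ref{join} give (i). Here $F_0=\{o\}$, with $o$ an arbitrary state under (A2). The two statements are clearly incompatible.
\end{proof}

The main result needs no hypothesis about forcing visits.

\begin{theorem}\label{main}
Assume (A1), (A2) or (A3), and let $s\in S$. The following are equivalent.
\begin{itemize}
\item[(i)] Every $H_\lambda$, $\lambda\in\Delta_+$, is approachable from $s$.
\item[(ii)] $D$ is approachable from $s$.
\item[(iii)] $D$ is uniformly approachable from $s$.
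\end{itemize}
\end{theorem}

\begin{proof}
Only the implication from (i) to (iii) needs proof. Under (A2) or (A3) it follows from Theorem~\ref{dichotomy}, so assume (A1).

Let $S'$ be the set of states from which the player can force infinitely many visits to $o$. Call an action $u$ at $s'\in S'$ \emph{safe} if $p(S'|s',u,a)=1$ for all $a$. Suppose $\sigma$ forces infinitely many visits to $o$. So does its continuation after any history that has positive probability against some $\tau$. Every such history therefore ends in $S'$. Since the adversary may play any action next, $\sigma$ uses only safe actions at these histories.

By Lemma~\ref{escape}, a strategy approaching $H_\lambda$ from $s$ forces infinitely many visits to $o$. In particular $s,o\in S'$. Restrict the game to $S'$ and to safe actions. The restricted game satisfies (A1), the player can force a visit to $o$ from each of its states, and each $H_\lambda$ is still approachable from $s$. Theorem~\ref{dichotomy} gives (iii) in the restricted game. The adversary has lost no actions, so (iii) holds in the original game.
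\end{proof}

\emph{Remark.}\ \ For a function $f$, let $v(f)$ be the infimum of the levels $b$ for which the player can force $\limsup f(x_n)\le b$. Suppose that $o$ is accessible as in (A1) and that $\|c\|_1$ tends to infinity with the state. Taking $K=\{(b,\dots,b)\}$ gives the minmax identity
\[
v\big(x\mapsto\max_ix^i\big)=\sup_{\lambda\in\Delta_+}v(x\mapsto\lambda\cdot x).
\]

All hypotheses on the transitions can be dropped if the scalar problems are solved with a logarithmic moment for the settling time.

\begin{theorem}\label{general}
Let the costs be near-monotone. Suppose that for each $\lambda\in\Delta_+$ and $s\in S$ the player has a strategy with
\[
\sum_j\sup_\tau\PP_s\Big[\sup_{n\ge2^j}\dist(x_n,H_\lambda)>\eps\Big]<\infty\quad\text{for all }\eps>0 .
\]
Then $D$ is uniformly approachable from every state.
\end{theorem}

\begin{proof}
Let $\eps<\alpha_\lambda$, and choose $C$ with $(1-1/C)(h(\lambda)+\alpha_\lambda)>h(\lambda)+\eps$. If $\dist(x_n,H_\lambda)\le\eps$ for all $n\ge2^j$, then by (\ref{nm}) the chain visits $F_\lambda$ during $[2^j,C2^j]$. So $H_\lambda$ passes the test on $S$, and the player can force a visit to $F_\lambda$ from every state. Apply Proposition~\ref{combine} and Lemma~\ref{join}.
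\end{proof}

\section{Stationary strategies}
\label{stationary}

The hypothesis in \cite{kamal} concerns mean costs under invariant laws. It remains sufficient under (A3) when the costs are bounded, by the usual occupation measure argument.

\begin{proposition}\label{bounded}
Assume (A3) with bounded costs. Suppose that for each $\lambda\in\Delta_+$ some stationary strategy $\pi$ has its invariant mean cost in $H_\lambda$ against every stationary adversary. Then $D$ is uniformly approachable from every state.
\end{proposition}

\begin{proof}
Fix $\pi$ and any $\tau$. Let $\nu(s,a)$ be the expected number of times in a cycle that the state is $s$ and the adversary plays $a$, and let $\nu(s)=\sum_a\nu(s,a)$. The finite measure $\nu$ is invariant when $\pi$ meets the stationary strategy $\nu(s,a)/\nu(s)$, and that chain has a unique invariant law. So the sum of $\lambda\cdot c-h(\lambda)$ over a cycle has nonpositive mean, whatever $\tau$ is. Lemma~\ref{slln}, applied to these sums and to the cycle lengths, shows that $\pi$ approaches $H_\lambda$. Now use Theorem~\ref{main}.
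\end{proof}

\emph{Proportional recovery.}\ \ Under (A1) alone, mean costs do not decide approachability; see Section~\ref{examples}. They do if returning from a state costs, on average, at most a multiple of what it cost to get there. Write $m=1+\|c\|_1$ and $pW(s,u,a)=\sum_{s'}p(s'|s,u,a)W(s')$. Suppose there are a function $W:S\to[0,\infty)$ with $W(o)=0$, a stationary strategy $\pi_0$ and a constant $\kappa$ such that
\begin{equation}\label{drift}
\sum_u\pi_0(u|s)\,(m+pW)(s,u,a)\le W(s)\quad\text{for all }s\ne o\text{ and all }a,
\end{equation}
and such that along every possible path from $o$,
\begin{equation}\label{proportional}
W(\theta_n)+m(\theta_n,u_n,a_n)\le\kappa M_n\quad\text{for }n\ge1 .
\end{equation}
For example, let $S=\mathbb Z_+^k$, with bounded jumps and $m$ of order $1+|s|^r$. Reaching $s$ takes a load of order at least $|s|^{r+1}$, so (\ref{proportional}) holds whenever $W(s)=O(|s|^{r+1})$. The drift condition is imposed on one strategy only, which need not meet any of the objectives.

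\begin{theorem}\label{shapley}
Assume (A1), (\ref{drift}) and (\ref{proportional}). Then $D$ is approachable if and only if, for each $\lambda\in\Delta_+$ and $\eps>0$, some function $V:S\to\RR$, bounded below, satisfies
\begin{equation}\label{ineq}
\min_\pi\max_a\sum_u\pi(u)\,(\lambda\cdot c+pV)(s,u,a)\le h(\lambda)+\eps+V(s),\qquad s\in S .
\end{equation}
The minimum is over mixed actions, with the convention $0\cdot\infty=0$.
\end{theorem}

\begin{proof}
By (\ref{drift}), $\pi_0$ reaches $o$ from $s$ with expected load at most $W(s)$. Thus Theorem~\ref{dichotomy} applies, and the initial state is irrelevant. It suffices to consider $\eps<\min(1,\alpha_\lambda)$. Put $\xi=\lambda\cdot c-h(\lambda)-\eps$, and let $\xi_n$ be its value at time $n$. There are $\beta,B>0$ with
\begin{equation}\label{compare}
\beta m-B1_{F_\lambda}\le\xi\le(R+1)m .
\end{equation}

\emph{Sufficiency.} Normalize $V(o)=0$. By (\ref{drift}) and (\ref{compare}), the function $\min(V,(R+1)W)$ also satisfies (\ref{ineq}), so we may assume $V\le(R+1)W$. Let the player use a stationary strategy attaining the minimum in (\ref{ineq}). Against any $\tau$,
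\[
\EE_s\Big[\sum_{n<\zeta\wedge N}\xi_n+V(\theta_{\zeta\wedge N})\Big]\le V(s).
\]
Let $N\to\infty$. By (\ref{compare}), Lemma~\ref{visits} and Fatou's lemma,
\begin{equation}\label{cycle}
\EE_sM_\zeta\le\kappa_1(1+W(s)),\qquad \EE_o\sum_{n<\zeta}\xi_n\le0 .
\end{equation}
Here and below the constants do not depend on $\tau$.

We improve the first moment by a reverse H\"older argument in the manner of Gehring~\cite{gehring}. Let $X=M_\zeta$ be the load of a cycle, and let $t\ge t_0=\max_{u,a}m(o,u,a)$. At the first time the load exceeds $t$, (\ref{proportional}) bounds it by $(1+\kappa)t$ and bounds $W$ by $\kappa(1+\kappa)t$. Applying (\ref{cycle}) from that time gives, for almost every $t\ge t_0$,
\[
f(t):=\EE(X-t)^+\le\kappa_2t\,\PP[X>t]=-\kappa_2tf'(t).
\]
Thus $t^{1/\kappa_2}f(t)$ is nonincreasing, and
\[
\PP[X>2t]\le f(t)/t\le\kappa_3t^{-1-1/\kappa_2}.
\]
Lemma~\ref{slln} now applies to the cycle loads and to the cycle sums of $\xi$. With (\ref{cycle}) it gives $\limsup\lambda\cdot x_n\le h(\lambda)+\eps$ almost surely. Since $\eps<\alpha_\lambda$, Proposition~\ref{converse} applies to the half-space with level $h(\lambda)+\eps$, which therefore passes the test. As $\eps$ is arbitrary, $H_\lambda$ passes it too. Proposition~\ref{combine} and Lemma~\ref{join} complete this direction.

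\emph{Necessity.} By Theorem~\ref{dichotomy} there is $C$ such that the numbers $p_j=p_j(o;H_\lambda,\{o\},\eps/2,C)$ tend to zero. A successful round has load at most $C'2^j$, with $C'$ independent of $j$. Define a \emph{tour} as follows: play an optimal round, but if it fails or its load exceeds $C'2^j$, return to $o$ using $\pi_0$. For large $j$, (\ref{drift}) and (\ref{proportional}) show that the sum of $\xi$ over a tour has mean at most
\[
-(1-p_j)\eps2^{j-1}+p_j(R+1)(1+\kappa)^2C'2^j .
\]
Fix $j$ for which this is negative.

From $s$, let the player go to $o$ using $\pi_0$ and then repeat tours. At any moment, the conditional expected sum of the negative part of $\xi$ until the end of the current tour, or of the initial journey, is bounded by a constant $B'$. This follows from (\ref{compare}) and Lemma~\ref{visits}. Completing the tour in progress at a bounded stopping time $T$, we get
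\begin{equation}\label{storage}
\EE_s\sum_{n<T}\xi_n\le(R+1)W(s)+B' .
\end{equation}

We now use the available storage construction of Willems~\cite{willems}. Let $V_0=0$ and
\[
V_{N+1}(s)=\max\Big\{0,\ \min_\pi\max_a\sum_u\pi(u)(\xi+pV_N)(s,u,a)\Big\}.
\]
By backward induction, against any $\sigma$ the adversary has a strategy and a stopping time $T\le N$ for which the left side of (\ref{storage}) is at least $V_N(s)$. So $V_N$ increases to a finite nonnegative function $V$. Let $\pi$ be a limit point of the minimizers at $s$. Lower semicontinuity gives $\sum_u\pi(u)(\xi+pV_N)(s,u,a)\le V(s)$ for all $N$ and $a$. Monotone convergence gives (\ref{ineq}).
\end{proof}

\section{Three counterexamples}
\label{examples}

Let $e_1,e_2$ be the unit vectors of $\RR^2$.

\emph{The logarithmic moment is sharp.}\ \ Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\liminf_{t\to\infty}\phi(t)/\log t=0$. Choose increasing integers $n_k$ with $\log n_k\ge2^k$ and $\phi(n_k)\le2^{-k}\log n_k$. Let $X$ take the value $n_k$ with probability proportional to $1/\log n_k$. Then $\EE\phi(X)<\infty$ and $\EE\log X=\infty$.

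There is no adversary. The states are $(i,n)$ with $i\in\{1,2\}$ and $n\ge0$. At $(i,0)$ the cost is $e_i$, and the player may stay, or depart to $(3-i,X)$ with a fresh copy of $X$. At $(i,n)$ with $n\ge1$ the cost is $(1,1)$, and the next state is $(i,n-1)$. Take $K=\{(1/2,1/2)\}$. The costs are near-monotone.

By departing repeatedly, the player reaches any given state after a number of departures with finite mean. Subadditivity of $\phi$ and Wald's identity show that the load of this journey has a finite $\phi$-moment. He approaches $H_\lambda$ by settling at a state $(i,0)$ with $\lambda_i\le1/2$. This takes at most one departure, so the last time at which $\dist(x_n,H_\lambda)>\eps$ also has a finite $\phi$-moment.

Nevertheless $\max_i\limsup_nx^i_n=1$ almost surely under every strategy. Between successive departures one coordinate of the cost is constantly $1$. If both upper limits were below $1$, there would be infinitely many departure times $t_k$, and $t_{k+1}/t_k$ would be eventually bounded. The $k$th copy of $X$ is at most $t_{k+1}$, so these copies would grow at most exponentially. This has probability zero because $\EE\log X=\infty$. Thus $\phi$ cannot replace the logarithm in (A2) or in Theorem~\ref{general}, and accessibility cannot be dropped from (A1).

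\emph{Summability in (A3) is sharp.}\ \ Let $\psi$ be positive and nonincreasing, with $\sum_n\psi(n)=\infty$. By Cauchy condensation there are $b_j\in[0,1]$ with
\[
b_j\le2^j\psi(2^{j+1}),\qquad b_j\to0,\qquad\sum_jb_j=\infty .
\]
From $o$ the chain stays at $o$ or moves to rung $1$ of a ladder, each with probability $1/2$. At rung $j$ the player names $i\in\{1,2\}$, and the adversary chooses to \emph{climb} or to \emph{launch}. Climbing leads to rung $j+1$ or to $o$, each with probability $1/2$. Launching leads with probability $b_j$ into a corridor of $2^j$ states, each of cost $e_i$, which ends at $o$. Otherwise it leads directly to $o$. All other costs are zero. Take $K=\{(2/3,2/3)\}$.

Under any strategies, the probabilities $P_j$ of a launch at rung $j$ in a cycle satisfy $\sum_j2^jP_j\le1$. Hence
\[
\PP_o[\zeta>n]\le\psi(n)+2^{-\lfloor n/2\rfloor}.
\]
The expected time per cycle in corridors of index at least $J$ is at most $\sup_{j\ge J}b_j$. So the return times are uniformly integrable. Every stationary pair gives a single aperiodic positive recurrent class, reached almost surely, and the invariant laws form a tight family. By always naming an $i$ with $\lambda_i\le1/2$, the player keeps $\lambda\cdot c\le1/2$ at every step. Thus every $H_\lambda$ is approachable, and the separation hypothesis of \cite{kamal} holds.

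Apply Lemma~\ref{sparse} to $q_j(C)=b_j/C$. In his $k$th period the adversary climbs to rung $j_k$ and launches there whenever he can. The period ends after $\lceil2^{j_k}/C_k\rceil$ cycles, or after the first corridor. It contains a corridor with conditional probability at least $b_{j_k}/(2C_k)$, so almost surely infinitely many periods do. Earlier corridors have total length $o(2^{j_k})$. The number of cycles so far is $o(2^{j_k})$, and by Lemma~\ref{slln} so is the time spent outside corridors. Hence $\max_i\limsup_nx_n^i=1$ almost surely, and $D$ is not approachable. In particular, the theorem of \cite{kamal} does not extend to countable chains under tightness of the invariant laws.

\emph{Success may require infinite expected cost.}\ \ Take $d=1$, $K=\{4\}$, and the same ladder. A launch at rung $j$ now leads to a state $j^*$, from which the chain moves to $o$. At each rung the player may \emph{continue}, leaving the move to the adversary, or \emph{stop}. Stopping leads to $l^*$ with probability $2^{-l}$, $l\ge1$. The excess cost $c-4$ equals $-4$ at $o$, $j$ at rung $j$, and $2^j$ at $j^*$. Both (A1) and (A3) hold.

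If the player never stops, the mean excess per cycle is at most $-4+2+1=-1$. Indeed (\ref{ineq}) holds with $V(o)=0$, $V(j^*)=2^j$ and $V(j)=2^j+2j+2$ at rung $j$. Now let the adversary aim, in cycle $k$, to launch at a rung $j$ with $2^j$ of order $k\log k$. Since $\sum1/(k\log k)=\infty$, he succeeds infinitely often. The first $k$ cycles last $O(k)$ steps, so $\limsup x_n=\infty$. Thus, if stopping is forbidden, the Shapley inequality holds but $D$ is not approachable.

If stopping is allowed, $D$ is approachable. In cycle $k$ let the player stop at a rung $j$ with $2^j$ of order $\sqrt k$. Let $Z_k$ be the excess paid at a starred state in that cycle. Conditionally on the past, for large $k$,
\[
\PP[Z_k>k]=O(k^{-3/2}),\quad \EE[Z_k;Z_k\le k]\le1+o(1),\quad\EE[Z_k^2;Z_k\le k]=O(\sqrt k).
\]
The Borel--Cantelli lemma and the strong law for martingales give $\limsup k^{-1}\sum_{i\le k}Z_i\le1$. By Lemma~\ref{slln} the rungs contribute at most $2$ per cycle in the long run. So the total excess is eventually negative.

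On the other hand, any approaching strategy must stop with positive probability against the adversary described above. Its expected cost over some finite horizon is then infinite. Theorem~\ref{main} therefore covers games in which no successful strategy satisfies even a first moment bound.

\section{Conclusion}
\label{conclusion}

For near-monotone costs and an accessible state, almost sure approachability of a convex target reduces to scalar problems, with no stability hypothesis. The examples identify the thresholds when accessibility or near-monotonicity is dropped. The following questions are not settled here.

\emph{Non-convex targets.}\ \ The adversary of Proposition~\ref{converse} attacks in one direction on a sparse set of scales. Escape from a non-convex set may need attacks in several directions at neighbouring scales. A necessary and sufficient condition would presumably have to record which scales are favourable to each direction.

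\emph{Controlled diffusions.}\ \ Our rounds start in a finite set of states. For diffusions one would need to compare the failure probabilities across a compact set, perhaps through a Harnack inequality.

\emph{Computation.}\ \ Theorem~\ref{main} gives neither an algorithm nor a rate. It would be useful to know how well the inequalities of Theorem~\ref{shapley} can be decided from finite truncations of the chain.

\begin{thebibliography}{99}

\bibitem{blackwell} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

\bibitem{borkar} V. S. Borkar, \emph{Topics in Controlled Markov Chains}, Longman, 1991.

\bibitem{chatterjee} K. Chatterjee and L. Doyen, Perfect-information stochastic games with generalized mean-payoff objectives, arXiv:1604.06376, 2016.

\bibitem{flesch} J. Flesch, R. Laraki and V. Perchet, Approachability of convex sets in generalized quitting games, \emph{Games Econom. Behav.} 108 (2018), 411--431.

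\bibitem{gehring} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973), 265--277.

\bibitem{kalathil} D. Kalathil, V. S. Borkar and R. Jain, Approachability in Stackelberg stochastic games with vector costs, \emph{Dyn. Games Appl.} 7 (2017), 422--442.

\bibitem{kamal} S. Kamal, A vector minmax problem for controlled Markov chains, arXiv:1011.0675, 2010.

\bibitem{mannor} S. Mannor and N. Shimkin, Generalized approachability results for stochastic games with a single reachable state, CCIT Report 329, Technion.

\bibitem{milman} E. Milman, Approachable sets of vector payoffs in stochastic games, \emph{Games Econom. Behav.} 56 (2006), 135--147.

\bibitem{prokhorov} Yu. V. Prokhorov, On the strong law of large numbers, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14 (1950), 523--536.

\bibitem{sennott} L. I. Sennott, Zero-sum stochastic games with unbounded costs: discounted and average cost cases, \emph{Z. Oper. Res.} 39 (1994), 209--225.

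\bibitem{shimkin} N. Shimkin and A. Shwartz, Guaranteed performance regions in Markovian systems with competing decision makers, \emph{IEEE Trans. Automat. Control} 38 (1993), 84--95.

\bibitem{willems} J. C. Willems, Dissipative dynamical systems, Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

\bibitem{zhang} L.-X. Zhang, Rosenthal's inequalities for independent and negatively dependent random variables under sub-linear expectations with applications, \emph{Sci. China Math.} 59 (2016), 751--768.

\end{thebibliography}

\end{document}
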